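# A TRUST-REGION ALGORITHM FOR FINITE MINIMAX PROBLEMS THAT USES ONLY VALUES OF THE MAXIMUM

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deterministic trust-region algorithm is proposed for minimizing the maximum $\phi$ of $m$ smooth functions on $\mathbf R^n$. It evaluates only $\phi$ and receives no derivative, individual component or active index. For $C^2$ components, every accumulation point is a KKT point. If the initial level set is compact and the Hessians are locally Lipschitz, an $\varepsilon$-KKT point is produced within $O(m^3n^2\varepsilon^{-3/2})$ evaluations. Quadratic growth at one accumulation point then suffices for R-superlinear convergence of the whole sequence, with every evaluation counted. Linear independence, strict complementarity and hypotheses on Hessian approximations are not needed. For real analytic components with a compact initial level set, a variant that does not know $m$ converges R-superlinearly without any growth assumption. The bounds count exact evaluations of $\phi$, not the work spent on subproblems.

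*Mathematics subject classification:* 90C47, 90C56, 65K05.

*Key words:* Trust-region methods, Minimax optimization, Derivative-free optimization, Global convergence, Superlinear convergence.

## 1. Introduction

This paper is concerned with the problem

$$(P):\quad \min_{x\in\mathbf R^n}\phi(x),\qquad \phi(x)=\max_{1\le i\le m}f_i(x),\tag{1.1}$$

where the components $f_i$ are smooth and need not be convex. Such problems arise in Chebyshev approximation and in worst-case design, where a simulation may report only the worst outcome. Methods for (P) fall into two classes, according to the information they require.

Methods of the first class read every component. They include the trust-region methods of Fletcher [1] and Yuan [2], and that of Wang, Wang and Wang [3], which is our starting point. The main theorem of [3] (Theorem 4.1 there) states that all accumulation points are KKT points. It assumes $C^2$ components, a compact level set, linear independence of the active vectors $(\nabla f_i(x),-1)$ throughout that set, and bounded Hessian approximations. Its local counterpart (Theorem 4.3 there) characterizes superlinear convergence, under further hypotheses, by a Dennis–Moré condition that the algorithm is not shown to satisfy.

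Stronger results are known in this class. With exact Hessians, quadratic growth suffices for superlinear convergence [4]. Approximate stationarity costs $O(\varepsilon^{-2})$ evaluations with gradients [5], and $O(\varepsilon^{-(p+1)/p})$ with derivatives up to order $p$ [6, 7]. The derivative-free methods in [8, 9] have bounds of order $\varepsilon^{-2}$, up to a logarithm, but still read all the values $f_i(x)$.

Methods of the second class treat $\phi$ as a black box. With subgradients and suitable regularity, one can obtain superlinear convergence of the serious steps [10], nearly linear convergence [11], or superlinear convergence to a sharp minimum of known value [12]. Lewis and Wylie [13] and Gebken and Ulbrich [14] obtain superlinear convergence from second or higher derivatives of an active component. With values alone, there are asymptotic results for direct search [15], linear rates for convex functions [16], and a rapidly convergent method for $n=1$ [17]. We know of no earlier method for (P) with $n\ge2$ that is proved to converge superlinearly from values of $\phi$ alone, or that has a bound better than $O(\varepsilon^{-2})$ in this setting.

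We give such a method. It uses polynomial models of degree $p$, and for $p=2$ it improves the results of [3] in three ways.

- For $C^2$ components, the global convergence theorem holds without gradients, component values, linear independence or a matrix bound (Theorem 4.1).
- With a compact level set and locally Lipschitz Hessians, it has the quantitative form $O(m^3n^2\varepsilon^{-3/2})$ (Theorem 4.2). This is the exponent known for methods that receive all gradients and Hessians.
- With locally Lipschitz Hessians and quadratic growth at an accumulation point, R-superlinear convergence is guaranteed (Theorem 4.3).

Letting $p$ increase removes the growth assumption for analytic problems with a compact level set (Theorem 4.4).

These gains have a price. An iteration solves many linear and convex quadratic programs, whereas [3] solves one quadratic program. Our rate is an R-rate, and quadratic growth does not follow from the nonsingularity hypothesis used in [3].

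The closest work is [14]. From it we take two ideas: a model formed as the maximum of Taylor polynomials collected at trial points, and radii that shrink superlinearly. Recovering one polynomial from values supplied by several unknown ones is an idea of Ar, Lipton, Rubinfeld and Sudan [18]. Here we make the recovery stable under Taylor errors and combine it with a descent procedure that requires no global minimization of a nonconvex model.

Section 2 describes the models and sample points. Section 3 states the algorithm, Section 4 proves its convergence properties, and Section 5 concludes.

Norms are Euclidean or the induced operator norms, $B(x,r)$ is a closed ball, and $D^pf_i$ is the $p$-th derivative. Let $f=(f_1,\dots,f_m)^T$ and $\nabla f=(\nabla f_1,\dots,\nabla f_m)$, and let $\Lambda$ be the unit simplex of $\mathbf R^m$. We write

$$g(x,\lambda)=\phi(x)-\lambda^Tf(x),\qquad \chi(x)=\min_{\lambda\in\Lambda}\big\{g(x,\lambda)+\|\nabla f(x)\lambda\|\big\}.\tag{1.2}$$

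The function $\chi$ is the dual form of the criticality measure in [5]. It is continuous and vanishes exactly at the KKT points of (P). We call $x$ an $\varepsilon$-KKT point if $\chi(x)\le\varepsilon$. The initial level set is $L(x_0)=\{x:\phi(x)\le\phi(x_0)\}$.

## 2. Trust Region Methods

A trust-region method reduces a model of $\phi$ on a ball $B(x,\Delta)$ and adjusts $\Delta$ according to the actual reduction. Our models have the form $\psi=\max_s q_s$, where each $q_s$ is a polynomial that approximates one component. At a point $v$, the model is reduced by the usual subproblem [1]

$$\begin{cases}\min\limits_{(d,\zeta)\in\mathbf R^{n+1}}\ \zeta+\frac{\ell}{2}\|d\|^2,\\ \text{s.t.}\quad \nabla q_s(v)^Td-\zeta\le\psi(v)-q_s(v)\quad\text{for all } s.\end{cases}\tag{2.1}$$

The difficulty is to obtain the $q_s$, because finite differences can mix components. For $\max(x_1,x_2)$ at the origin, forward differences give $(1,1)$ at every step size, and this is not a subgradient. We therefore use a redundant sample set.

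Fix an integer $p\ge1$. Let $\mathcal P$ be the space of polynomials of degree at most $p$ on $\mathbf R^n$, and let $N=\binom{n+p}{p}$ be its dimension. For $S\in\mathcal P$, let $\|S\|_1$ be the sum of the absolute values of its coefficients. Termwise estimation gives

$$|S(w)|\le r^p\|S\|_1,\qquad \|\nabla S(w)\|\le pr^{p-1}\|S\|_1\qquad(\|w\|\le r,\ r\ge1).\tag{2.2}$$

For an integer $K\ge N$, define points of the unit ball by

$$w_j=w(j/K),\quad 1\le j\le K,\qquad w(t)=n^{-1/2}\big(t,\ t^{p+1},\dots,\ t^{(p+1)^{n-1}}\big).$$

**Lemma 2.1.** *There is a computable $\kappa\ge1$, depending only on $n,p,K$, such that*

$$\|S\|_1\le\kappa\max_{j\in J}|S(w_j)|\tag{2.3}$$

*for every $S\in\mathcal P$ and every set $J$ of $N$ indices.*

*Proof.* By uniqueness of expansions in base $p+1$, distinct monomials of $\mathcal P$ become distinct powers of $t$ on the curve $w(t)$. If $S\ne0$, then $S(w(t))$ is a nonzero polynomial with at most $N$ terms. By Descartes' rule of signs, it has at most $N-1$ positive zeros. Hence the finitely many interpolation matrices are invertible, and $\kappa$ is obtained from their inverses. □

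## 3. The Algorithm

Let $x$ be the centre and $\Delta\in(0,\frac12]$ the radius. Put

$$K=m^2(N-1)+1,\qquad h=\Delta^{p+1}/\kappa .$$

Any upper bound on the number of components can serve as $m$, since components may be repeated. The first procedure recovers a nearly active component at a point $u\in B(x,\Delta)$.

**Procedure 3.1.**

*step 1* Evaluate $\phi(u+hw_j)$ for $j=1,\dots,K$.

*step 2* Minimize $\max_{j\in J}|P(w_j)-\phi(u+hw_j)|$ over $P\in\mathcal P$ and over all sets $J$ of $m(N-1)+1$ indices. For each $J$ this is a linear program.

*step 3* Return $q(v)=P((v-u)/h)$.

Suppose that $f_i\in C^p$. Let the number $G$ and the nondecreasing function $\omega$ satisfy

$$\|\nabla f_i(v)\|\le G,\qquad \|D^pf_i(v)-D^pf_i(v')\|\le p!\,\omega(\|v-v'\|)$$

on $B(x,2\Delta)$ for all $i$. Define

$$E=p(2\Delta)^p\big(2\kappa\omega(h)+\omega(2\Delta)\big)+(2G+1)\Delta^{p+1}.\tag{3.1}$$

These quantities are used only in the analysis. If $\omega(t)=Mt$, then

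$$E\le(4p2^pM+2G+1)\Delta^{p+1}.\tag{3.2}$$

**Lemma 3.1.** *For the output $q$ of Procedure 3.1, there is an index $i$ such that*

$$\phi(u)-f_i(u)\le E,\qquad |q-f_i|\le E,\qquad \Delta\|\nabla q-\nabla f_i\|\le E,\tag{3.3}$$

*where the last two inequalities hold throughout $B(x,\Delta)$.*

*Proof.* Let $T_i$ be the Taylor polynomial of degree $p$ of $f_i$ at $u$. For $v\in B(x,2\Delta)$ with $\|v-u\|\le t$,

$$|f_i(v)-T_i(v)|\le\omega(t)t^p,\qquad \|\nabla f_i(v)-\nabla T_i(v)\|\le p\,\omega(t)t^{p-1}.\tag{3.4}$$

Some component is active at $m(N-1)+1$ or more of the $K$ sample points. Its Taylor polynomial is a candidate in step 2, so the optimal residual is at most $\omega(h)h^p$.

Now consider the set $J$ actually selected. Among its $m(N-1)+1$ points, at least $N$ share an active index $i$. At the corresponding $w_j$, the polynomial $S(w)=P(w)-T_i(u+hw)$ has absolute value at most $2\omega(h)h^p$. By (2.3), $\|S\|_1\le2\kappa\omega(h)h^p$. Applying (2.2) with $r=2\Delta/h$ gives, on $B(x,\Delta)$,

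$$|q-T_i|\le2\kappa\omega(h)(2\Delta)^p,\qquad \|\nabla q-\nabla T_i\|\le2p\kappa\omega(h)(2\Delta)^{p-1}.$$

Together with (3.4) for $t=2\Delta$, this proves the last two inequalities. Finally, $f_i$ is active at a point within distance $h$ of $u$, so $\phi(u)-f_i(u)\le2Gh\le E$. □

The second procedure works on a model $\psi=\max_sq_s$ and does not evaluate $\phi$.

**Procedure 3.2.**

*step 0* From the coefficients of the $q_s$, choose $\ell\ge1$ such that $\|\nabla^2q_s\|\le\ell$ and $\|\nabla q_s\|\le\ell\Delta/2$ on $B(x,\Delta)$. Set $v=x$.

*step 1* Solve (2.1). Let $d$ be its solution, $\mu$ a multiplier vector, and $-\delta$ its optimal value. Put $\theta=\sqrt{2\ell\delta}$.

*step 2* If $\theta>\Delta^p$ and $\|v+d-x\|<\Delta/2$, set $v:=v+d$ and go to *step 1*.

*step 3* Return $y=v+d$, together with the pair $(z,\mu)=(v,\mu)$ from a pass in which $\theta$ was smallest.

**Lemma 3.2.** *Procedure 3.2 terminates with $y,z\in B(x,\Delta)$. The weights $\mu_s$ are nonnegative and sum to one. The smallest value $\theta$ satisfies*

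$$\Big\|\sum_s\mu_s\nabla q_s(z)\Big\|\le\theta,\qquad \psi(z)-\sum_s\mu_sq_s(z)\le\theta^2,\qquad \theta\le\frac{4(\psi(x)-\psi(y))}{\Delta}+\Delta^p.\tag{3.5}$$

*Proof.* In each pass, the optimality conditions of (2.1) show that $\mu$ lies in the unit simplex and that

$$d=-\frac1\ell\sum_s\mu_s\nabla q_s(v),\qquad \delta=\psi(v)-\sum_s\mu_sq_s(v)+\frac\ell2\|d\|^2.$$

This gives the first two inequalities in (3.5), as well as $\theta\ge\ell\|d\|$ and $\|d\|\le\Delta/2$. Since $\|v-x\|<\Delta/2$, we have $v+d\in B(x,\Delta)$. The Hessian bound yields

$$\psi(v)-\psi(v+d)\ge\delta=\frac{\theta^2}{2\ell}\ge\frac12\theta\|d\|.\tag{3.6}$$

Every pass except the last reduces $\psi$ by at least $\Delta^{2p}/(2\ell)$, so the procedure terminates.

If it stops with $\theta\le\Delta^p$, the third inequality follows from $\psi(y)\le\psi(x)$. Otherwise the steps have total length at least $\Delta/2$, and it follows by summing (3.6). □

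We can now state the method.

**Algorithm 3.1.**

*step 0* Given $x_0$, $p\ge1$ and $\tau>1$, evaluate $\phi(x_0)$. Set $\Delta_0=R_0=\frac12$ and $k=0$.

*step 1* (Trial points) Use $x=x_k$ and $\Delta=\Delta_k$, and put $u_1=x_k$. For $l=1,\dots,m$:

- obtain $q_l$ from Procedure 3.1 at $u_l$, and set $\psi_l=\max(q_1,\dots,q_l)$;
- obtain $y_l,z_l,\mu^l$ from Procedure 3.2 applied to $\psi_l$;
- evaluate $\phi(y_l)$ and $\phi(z_l)$, and let $u_{l+1}$ be a point of $\{y_l,z_l\}$ where $\phi-\psi_l$ is largest.

*step 2* (New iterate) Let $x_{k+1}$ minimize $\phi$ among $x_k$ and all $y_l,z_l$. Put $A_k=\phi(x_k)-\phi(x_{k+1})$. Report as $\hat z_k$ a point $z_l$ that minimizes

$$\tilde\chi_l=\phi(z_l)-\sum_s\mu^l_sq_s(z_l)+\Big\|\sum_s\mu_s^l\nabla q_s(z_l)\Big\|.$$

*step 3* (Radius) If $A_k\ge\Delta_k^{p+1}$, call the iteration *successful* and set

$$R_{k+1}=R_k,\qquad \Delta_{k+1}=\min\{R_k,\ \Delta_k\log_2(2/\Delta_k)\}.$$

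Otherwise set $R_{k+1}=\Delta_k/2$ and $\Delta_{k+1}=R_{k+1}^{\tau}$.

*step 4* Set $k:=k+1$ and go to *step 1*.

An iteration uses $m(K+2)\le m^3(N+2)$ values of $\phi$. We always have $\|x_{k+1}-x_k\|\le\Delta_k\le R_k\le\frac12$. Let $E_k$ denote (3.1) at iteration $k$, and put

$$\sigma_k=(4A_k+17E_k)/\Delta_k.$$

**Lemma 3.3.** *Suppose that $f_i\in C^p$. Then*

$$\chi(\hat z_k)\le\sigma_k+\sigma_k^2.\tag{3.7}$$

*Moreover, there are $z\in B(x_k,\Delta_k)$ and $\lambda\in\Lambda$ such that*

$$\phi(x_{k+1})\le\phi(z),\qquad\|\nabla f(z)\lambda\|\le\sigma_k,\qquad g(z,\lambda)\le\sigma_k^2+3E_k.\tag{3.8}$$

*Proof.* We omit the subscript $k$ from $A$, $E$ and $\Delta$. Let $i_l$ be the index that Lemma 3.1 assigns to $q_l$, and let $i_{m+1}$ be active at $u_{m+1}$. Two of these $m+1$ indices coincide, say $i_{l+1}=i_{l'}$ with $l'\le l\le m$. By (3.3),

$$\psi_l(u_{l+1})\ge q_{l'}(u_{l+1})\ge f_{i_{l+1}}(u_{l+1})-E\ge\phi(u_{l+1})-2E.$$

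The choice of $u_{l+1}$ therefore gives $\phi-\psi_l\le2E$ at both $y_l$ and $z_l$. Also $\psi_l(x_k)\le\phi(x_k)+E$. Hence $\psi_l(x_k)-\psi_l(y_l)\le A+3E$. Since $E\ge\Delta^{p+1}$, Lemma 3.2 gives, for this $l$,

$$\theta\le\frac{4A+13E}{\Delta},\qquad \phi(z_l)-\sum_s\mu_s^lq_s(z_l)\le\theta^2+2E,\qquad\tilde\chi_l\le\theta+\theta^2+2E.\tag{3.9}$$

For any $j\le m$, define $\lambda^j\in\Lambda$ by assigning the weight $\mu^j_s$ to the index $i_s$, adding weights when indices repeat. By (3.3),

$$g(z_j,\lambda^j)\le\phi(z_j)-\sum_s\mu^j_sq_s(z_j)+E,\qquad\|\nabla f(z_j)\lambda^j\|\le\Big\|\sum_s\mu_s^j\nabla q_s(z_j)\Big\|+\frac E\Delta.$$

Taking $j=l$ proves (3.8). Taking the index selected in step 2 gives

$$\chi(\hat z_k)\le\tilde\chi_l+E+E/\Delta\le\theta+\theta^2+4E/\Delta,$$

which proves (3.7). □

**Remark 3.1.** The algorithm never learns the indices $i_l$, and it does not test which model is accurate. The proof uses only the existence of a repeated index. For this reason no Lipschitz constant has to be known or estimated.

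## 4. Convergence Analysis

### 4.1. Global convergence

Let $k_1<k_2<\cdots$ be the unsuccessful iterations, and put $k_0=-1$ and $r_j=\Delta_{k_j}$. The iterations $k_{j-1}<k\le k_j$ form *stage $j$*.

**Lemma 4.1.** *If $\{\phi(x_k)\}$ is bounded below, then every stage is finite. The radii in stage $j$ are at most $r_j$, and $r_{j+1}\le r_j/2$. In particular, $r_j\le2^{-j}$ and $\Delta_k\to0$.*

*Proof.* Within a stage, $R_k$ has a fixed value $R$, and the radius at least doubles until it reaches $R$. Each further successful iteration reduces $\phi$ by at least $R^{p+1}$, so the stage ends. All radii in stage $j+1$ are at most $R_{k_j+1}=r_j/2$. □

**Theorem 4.1.** *Suppose that $f_i\in C^p$ for all $i$. Then every accumulation point of the sequence $\{x_k\}$ generated by Algorithm 3.1 is a KKT point of (P).*

*Proof.* Let $\bar x$ be an accumulation point. Then $\phi(x_k)\downarrow\phi(\bar x)$, so $\sum A_k<\infty$ and Lemma 4.1 applies. Suppose that $\chi(\bar x)>0$. Choose $\delta\in(0,1]$ such that $\chi$ is bounded away from zero on $B(\bar x,2\delta)$.

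For iterations with $x_k\in B(\bar x,\delta)$, we can use the same $G$ and the same modulus of continuity $\omega$, taken on $B(\bar x,2)$. By (3.1), $E_k/\Delta_k\to0$ along these iterations. For large $k$, (3.7) shows that $\sigma_k$ is bounded away from zero. Thus, for some $c>0$ and all sufficiently late such iterations,

$$A_k\ge c\Delta_k\ge c\|x_{k+1}-x_k\|.\tag{4.1}$$

In particular, they are eventually successful.

Take a large $k$ with $\|x_k-\bar x\|<\delta/2$ and $\sum_{l\ge k}A_l<c\delta/2$. By (4.1) and induction, all later iterates remain in $B(\bar x,\delta)$. All later iterations are then successful, contrary to Lemma 4.1. □

**Remark 4.1.** With $p=2$ this is the conclusion of [3, Theorem 4.1], for the same class of components. Compactness of $L(x_0)$ is needed only to ensure that an accumulation point exists. With $p=1$, continuous differentiability suffices.

For a quantitative bound we use the following hypothesis.

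**Assumption 1.** The function $\phi$ is bounded below. On the set of points within distance one of $L(x_0)$, each $D^pf_i$ is $M$-Lipschitz and $\|\nabla f_i\|\le M$.

It holds for some $M$ whenever $L(x_0)$ is compact and the $D^pf_i$ are locally Lipschitz.

**Theorem 4.2.** *Suppose that $f_i\in C^p$ and Assumption 1 holds. For every $\varepsilon\in(0,1]$, Algorithm 3.1 reports a point with $\chi(\hat z_k)\le\varepsilon$ within*

$$C\,m^3\binom{n+p}{p}\,\varepsilon^{-(p+1)/p}$$

*evaluations of $\phi$. The constant $C$ depends only on $p$, $\tau$, $M$ and $\phi(x_0)-\inf\phi$.*

*Proof.* By (3.2), an unsuccessful iteration has $\sigma_k\le C_0\Delta_k^p$, where $C_0\ge1$ depends only on $p$ and $M$. Put $\delta=(\varepsilon/(2C_0))^{1/p}$. By (3.7), it suffices to reach the first $j$ with $r_j\le\delta$.

Up to that point, $R_k\ge\delta/2$ and $\Delta_k\ge(\delta/2)^\tau$. There are at most $\log_2(2/\delta)$ stages. Each contains one unsuccessful iteration and at most $\tau\log_2(2/\delta)$ successful iterations with $\Delta_k<R_k$. Every other iteration reduces $\phi$ by at least $(\delta/2)^{p+1}$. The number of iterations is therefore at most

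$$(\phi(x_0)-\inf\phi)(2/\delta)^{p+1}+(\tau+1)\log_2^2(2/\delta).$$

Multiplying by $m^3(N+2)$ and adding the initial evaluation proves the result. □

### 4.2. Locally superlinear convergence

The local analysis rests on an inequality of Łojasiewicz type.

**Assumption 2.** There are $\gamma\ge2$ and $C>0$ such that, with $\beta=\gamma/(\gamma-1)$,

$$\phi(z)-\phi(x^*)\le C\big(g(z,\lambda)+\|\nabla f(z)\lambda\|^\beta\big)\tag{4.2}$$

for all $z$ near $x^*$ and all $\lambda\in\Lambda$.

We first give three cases in which it holds. Part (1) is closely related to the error estimates of Anitescu [19]. Part (3) adapts the curve argument of Kurdyka [20] so as to keep the exponent of $g$ equal to one.

**Proposition 4.1.** *Assumption 2 holds in each of the following cases.*

(1) *The $f_i$ are $C^2$, and $\phi(z)\ge\phi(x^*)+c\|z-x^*\|^2$ near $x^*$ for some $c>0$. Here $\gamma=2$.*

(2) *The $f_i$ are convex and $C^1$, $x^*$ belongs to the solution set $X^*$, and $\phi(z)\ge\phi(x^*)+c\,\mathrm{dist}(z,X^*)^\gamma$ near $x^*$, with $c>0$ and $\gamma\ge2$.*

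(3) *The $f_i$ are real analytic near $x^*$. Here $\gamma$ depends on the problem and on $x^*$.*

*Proof.* We may assume that $\phi(x^*)=0$. Write $g=g(z,\lambda)$ and $v=\nabla f(z)\lambda$.

(1) If (4.2) fails, there is a sequence of pairs $(z,\lambda)$ with $z\to x^*$, $\phi(z)>0$ and $g+\|v\|^2=o(\phi(z))$. Put $e=z-x^*$, $t=\|e\|$ and $v^*=\nabla f(x^*)\lambda=v+O(t)$. Since $\lambda^Tf(x^*)\le0$, Taylor's theorem gives

$$\phi(z)-g\le\lambda^T\big(f(z)-f(x^*)\big)=\tfrac12(v+v^*)^Te+o(t^2).\tag{4.3}$$

The right side is at most $\|v\|^2+O(t^2)$, so $\phi(z)=O(t^2)$. Consequently $g=o(t^2)$, $v=o(t)$ and $v^*=O(t)$.

Pass to a subsequence on which $e/t\to d$. If $i$ is active at $x^*$, then $f_i(z)\le\phi(z)=O(t^2)$ gives $\nabla f_i(x^*)^Td\le0$. If this inequality is strict, or if $i$ is inactive at $x^*$, then eventually $\phi(z)-f_i(z)\ge c't$ for some $c'>0$. For such indices, $\lambda_i\le g/(c't)=o(t)$. All other indices have $\nabla f_i(x^*)^Td=0$.

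Thus $(v^*)^Td=o(t)$, and

$$(v^*)^Te=t(v^*)^Td+(v^*)^T(e-td)=o(t^2).$$

Now (4.3) gives $\phi(z)=o(t^2)$, which contradicts quadratic growth.

(2) Convexity of $\lambda^Tf$ gives

$$\phi(z)\le g+\|v\|\,\mathrm{dist}(z,X^*)\le g+\|v\|(\phi(z)/c)^{1/\gamma}.$$

Hence either $\phi(z)\le2g$ or $\phi(z)\le(2c^{-1/\gamma}\|v\|)^\beta$.

(3) We use two standard facts [21, 22]. Bounded subanalytic sets are closed under finite unions, intersections, differences, products and projections. Also, if $a$ lies in the closure of such a set, there is an analytic arc through $a$ at $t=0$ that lies in the set for all small $t>0$.

Let $W$ be a small closed ball about $x^*$, and put

$$X=\{(z,\lambda)\in W\times\Lambda:\ \phi(z)>0,\ g(z,\lambda)\le\phi(z)/2\}.$$

At pairs of $W\times\Lambda$ outside $X$, (4.2) holds with $C=2$. If $X$ is empty, or if $\phi$ is bounded away from zero on $X$, nothing remains to be proved.

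Otherwise, let $X'$ consist of the points of $X$ that minimize $\|v\|$ among the points of $X$ with the same value of $\phi$. Each nonempty level is compact and so meets $X'$. The set $X'$ is bounded and subanalytic. Hence there is an analytic arc $(z(t),\lambda(t))$ with $\phi(z(0))=0$ that lies in $X'$ for small $t>0$.

The analytic function $F(t)=\lambda(t)^Tf(z(t))$ lies between $\phi(z(t))/2$ and $\phi(z(t))$. Thus $F(t)=ct^s+O(t^{s+1})$ for some $c>0$ and some integer $s\ge1$. Since $\sum_i\lambda_i'=0$,

$$F'=v^Tz'-\sum_i\lambda_i'\,\big(\phi(z)-f_i(z)\big).$$

If $\lambda_i(0)=0$, then $\lambda_i'\ge0$ for small $t>0$, because $\lambda_i$ is analytic and nonnegative there. If $\lambda_i(0)>0$, then $0\le\phi(z)-f_i(z)\le g/\lambda_i=O(t^s)$. Therefore $F'\le\|v\|\|z'\|+O(t^s)$. As $z'$ is bounded, this gives

$$\|v\|\ge c't^{s-1}\ge c''\phi(z)^{1-1/s}$$

along the arc, with $c',c''>0$.

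The arc meets every sufficiently small positive level and minimizes $\|v\|$ there. The inequality $\|v\|\ge c''\phi(z)^{1-1/s}$ therefore holds on all of $X$ when $\phi(z)$ is small. This proves (4.2) with $\gamma=\max\{s,2\}$. □

**Theorem 4.3.** *Suppose that*

(1) *$f_i\in C^p$, and $x^*$ is an accumulation point of the sequence generated by Algorithm 3.1;*

(2) *the $D^pf_i$ are Lipschitz near $x^*$, and Assumption 2 holds at $x^*$ with $\gamma<p+1$;*

(3) *the parameter $\tau>1$ satisfies $\dfrac1\tau\ge1-\dfrac1\gamma+\dfrac1{p+1}$.*

*Then $x_k\to x^*$. For every $b\in(1,\sqrt\tau)$ and all sufficiently large $k$,*

$$\|x_k-x^*\|\le\exp(-b^k).\tag{4.4}$$

*The R-order per evaluation of $\phi$ is therefore at least $\tau^{1/(2m^3(N+2))}>1$.*

*Proof.* Put $a_k=\phi(x_k)-\phi(x^*)$, so that $a_k\downarrow0$ and $A_k=a_k-a_{k+1}$. Consider late iterations with $x_k$ in a sufficiently small fixed ball $W$ about $x^*$. For them, $E_k=O(\Delta_k^{p+1})$ and $A_k=O(\Delta_k)$. Thus $\sigma_k$ is bounded, and $\sigma_k^2=O(\sigma_k^\beta)$ because $\beta\le2$. Moreover $p\beta\ge p+1$. Combining (3.8) with (4.2), we obtain a constant $C_1$ such that

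$$a_{k+1}\le C_1(A_k/\Delta_k)^\beta+(C_1\Delta_k)^{p+1}.\tag{4.5}$$

We first prove convergence by the usual finite-length argument [23]. A successful iteration has $\Delta_k\le(A_k/\Delta_k)^{1/p}$. Hence both $A_k$ and $\Delta_k^{p+1}$ are at most $(A_k/\Delta_k)^{1+1/p}$. Since $\beta\ge1+1/p$ and $A_k/\Delta_k$ is bounded, (4.5) gives

$$a_k=a_{k+1}+A_k=O\big((A_k/\Delta_k)^{1+1/p}\big).$$

By concavity of $t^{1/(p+1)}$, it follows that

$$\Delta_k\le CA_ka_k^{-p/(p+1)}\le C(p+1)\big(a_k^{1/(p+1)}-a_{k+1}^{1/(p+1)}\big).$$

The radii of all unsuccessful iterations from $k$ onward sum to at most $2R_k$. As long as the iterates stay in $W$, the distance travelled from iteration $k$ onward is thus at most $C(p+1)a_k^{1/(p+1)}+2R_k$. This bound tends to zero. Starting from a late iterate close to $x^*$, we conclude that the sequence stays in $W$, has finite length, and converges to $x^*$.

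Next let $k=k_j$ with $j$ large. Since $A_k<r_j^{p+1}$, (4.5) gives

$$a_{k+1}\le(C_2r_j)^{p+1}.\tag{4.6}$$

The next radius is $\rho_j=(r_j/2)^\tau$. Condition (3) is equivalent to $\beta((p+1)/\tau-1)\ge p+1$. Using $A_{k+1}\le a_{k+1}$ in (4.5), we find

$$a_{k+2}\le C_1\Big((2C_2)^{p+1}\rho_j^{(p+1)/\tau-1}\Big)^\beta+(C_1\rho_j)^{p+1}\le(C_3\rho_j)^{p+1}.\tag{4.7}$$

If iteration $k+1$ is successful, then for large $j$

$$\Delta_{k+2}/\rho_j=\min\{(2/r_j)^{\tau-1},\ \log_2(2/\rho_j)\}>C_3.\tag{4.8}$$

In that case $A_{k+2}\le a_{k+2}<\Delta_{k+2}^{p+1}$, so iteration $k+2$ is unsuccessful. Whether or not iteration $k+1$ succeeds, we have

$$k_{j+1}\le k_j+2,\qquad r_{j+1}\le\rho_j\log_2(2/\rho_j).\tag{4.9}$$

For any iteration $k$ in a late stage $j$, Lemma 4.1 now gives

$$\|x_k-x^*\|\le\sum_{l\ge k}\Delta_l\le2\sum_{i\ge j}r_i\le4r_j.\tag{4.10}$$

By (4.9), $\log(1/r_{j+1})\ge(\tau-o(1))\log(1/r_j)$ and $j\ge k/2-O(1)$. This proves (4.4). The last assertion follows because an iteration uses at most $m^3(N+2)$ evaluations. □

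**Corollary 4.1.** *Let $f_i\in C^2$, and run Algorithm 3.1 with $p=2$ and $\tau=6/5$. Suppose that $\phi$ has quadratic growth at an accumulation point $x^*$, as in Proposition 4.1(1), and that the Hessians are Lipschitz near $x^*$. Then the whole sequence converges to $x^*$ with R-order at least $\sqrt{6/5}$, using $O(m^3n^2)$ values of $\phi$ per iteration.*

*Proof.* Apply Proposition 4.1(1) and Theorem 4.3 with $\gamma=2$. □

For analytic components, Assumption 2 always holds, but $\gamma$ is unknown. We therefore consider the following variant, whose only inputs are $n$ and $x_0$.

**Algorithm 4.1.** Run Algorithm 3.1, but in stage $j$ replace both $p$ and $m$ by $j$. In the radius update that ends stage $j$, use $\tau_j=1+j^{-1/2}$.

**Theorem 4.4.** *Suppose that the $f_i$ are real analytic and $L(x_0)$ is compact. Then the iterates of Algorithm 4.1 converge to a KKT point $x^*$. There is $c>0$ such that, for all large $\nu$, the distance $e_\nu$ from $x^*$ of the current iterate after $\nu$ evaluations satisfies*

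$$e_\nu\le\exp\big(-\exp(c\,\nu^{1/(2n+8)})\big).$$

*In particular, $e_\nu^{1/\nu}\to0$.*

*Proof.* The parameters are fixed within a stage, so Lemma 4.1 still holds. Let $x^*$ be an accumulation point of $\{x_{k_j}\}$, and take $\gamma$ and $\beta$ from Proposition 4.1(3). Lemma 3.3 applies in every stage $j\ge m$.

Cauchy's estimates give $\|D^{p+1}f_i\|\le(p+1)!\,C_0^{p+1}$ near $x^*$, with $C_0$ independent of $p$. By (3.2), late iterations in a small fixed ball $W$ about $x^*$ satisfy $E_k\le(C\Delta_k)^{p+1}$, with $C\ge1$ independent of $p$. For them $\sigma_k$ is uniformly bounded. When $p\ge\gamma$, we also have $(E_k/\Delta_k)^\beta\le(C^2\Delta_k)^{p+1}$. Thus (4.5) holds with $C_1$ independent of the stage.

Let $j$ be large and let $x_{k_j}$ lie in the ball concentric with $W$ and of half its radius. Then (4.6) holds with $p=j$. Put $\rho_j=(r_j/2)^{\tau_j}$. Since $\beta>1$ and $\tau_j\to1$, eventually

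$$\beta\big((j+1)/\tau_j-1\big)\ge j+2.$$

Applying (4.5) in stage $j+1$, as in (4.7), gives $a_{k_j+2}\le(C_3\rho_j)^{j+2}$ with $C_3$ independent of $j$. Inequality (4.8) also holds, because $(2/r_j)^{\tau_j-1}\ge2^{\sqrt j}$. Hence (4.9) follows, and $\|x_{k_{j+1}}-x_{k_j}\|\le2r_j$.

Start from a large $j$ with $x_{k_j}$ close to $x^*$. Since $\sum r_j<\infty$, induction shows that this argument applies at every later stage. Therefore $x_k\to x^*$ and (4.10) holds. By (3.7), $\chi(\hat z_{k_j})\to0$. As $\hat z_{k_j}\to x^*$, the limit is a KKT point.

Finally, put $t_j=\log_2(1/r_j)\ge j$. Since $t_j/\sqrt j\ge\sqrt{t_j}$, (4.9) gives, for large $j$,

$$t_{j+1}\ge\tau_jt_j-\log_2(2t_j+3)\ge\Big(1+\frac1{2\sqrt j}\Big)t_j.$$

Thus $t_j\ge\exp(c'\sqrt j)$ for some $c'>0$ and all large $j$. Each late stage uses at most $2j^3\big(\binom{n+j}{n}+2\big)$ evaluations, so the first $j$ stages use $O(j^{n+4})$ in total. The stated bound follows from (4.10). □

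For Algorithm 3.1, randomization removes both a factor $m^2$ from the evaluation count and the search over the sets $J$. At iteration $k$, apply Lemma 2.1 with $K=m^3N(k+1)^2$, and put

$$\eta=(p2^p\kappa)^{-1},\qquad h=\eta^p\Delta_k^{p+1}/\kappa.$$

In place of Procedure 3.1, draw $j$ uniformly from $\{1,\dots,K\}$. Return the polynomial $q\in\mathcal P$ that interpolates $\phi$ at the $N$ points $u+h(w_j+\eta w_l)$, $1\le l\le N$.

**Proposition 4.2.** *Suppose that the $D^pf_i$ are locally Lipschitz. With this modification, an iteration uses $m(N+2)$ evaluations, and Theorems 4.1 and 4.3 hold almost surely under their respective hypotheses. In Theorem 4.3, the R-order per evaluation is then at least $\tau^{1/(2m(N+2))}$.*

*Proof.* Let $T_i$ be the Taylor polynomials at $u$, and consider a nonzero difference $S(w)=(T_i-T_{i'})(u+hw)$. By (2.3), $|S(w_j)|\ge\|S\|_1/\kappa$ for all but at most $N-1$ indices $j$. Whenever this inequality holds, (2.2) with $r=2$ shows that $S$ has constant sign on $B(w_j,\eta)$.

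So, except for at most $m^2N$ choices of $j$, one polynomial $T_i$ is maximal at all the interpolation points. The probability of an exceptional draw during iteration $k$ is at most $(k+1)^{-2}$. By the Borel–Cantelli lemma, almost surely only finitely many such draws occur.

For any other draw, $|\phi-T_i|=O(h^{p+1})$ at the interpolation points. Here and below, the constants are uniform for $x_k$ in a bounded set. Apply (2.3) to $w\mapsto(q-T_i)(u+hw_j+\eta hw)$, and then (2.2) with $r=3\Delta_k/(\eta h)$. On $B(x_k,\Delta_k)$ this gives

$$|q-T_i|+\Delta_k\|\nabla q-\nabla T_i\|=O(\kappa h\eta^{-p}\Delta_k^p)=O(\Delta_k^{p+1}).$$

Also $\phi(u)-f_i(u)=O(h)$. By (3.4), the inequalities (3.3) hold with $E=C\Delta_k^{p+1}$ for some $C\ge1$, and Lemma 3.3 follows as before. The proofs of Theorems 4.1 and 4.3 use that lemma only at sufficiently late iterations in a bounded set, so they remain valid. □

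## 5. Conclusions

Global and superlinear convergence for finite minimax problems can be obtained from values of the maximum alone. For $C^2$ components, all accumulation points of the quadratic version of our method are KKT points. With locally Lipschitz Hessians, a compact level set gives the bound $O(m^3n^2\varepsilon^{-3/2})$, and quadratic growth at an accumulation point gives R-superlinear convergence. For analytic components with a compact level set, increasing the degree gives R-superlinear convergence with no further regularity assumption.

The results assume exact function values. The sample sets are very small in diameter, the subproblem work can be large, and no numerical experiments are reported. It remains open whether comparable bounds can be obtained with sample points spaced on the scale of the trust region.
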